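# Three-dimensional Gaussian fluctuations of RSK growth with inhomogeneous exponential weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the interlacing particle system that the Robinson–Schensted–Knuth (RSK) correspondence produces from independent exponential weights. The means of the weights follow a macroscopic profile, which may be any bounded, compactly supported, nonnegative function that is continuous almost everywhere. We prove that the integrated height functions at finitely many levels and times converge jointly to a Gaussian vector, along time-like as well as space-like paths. The covariance is the integral of an explicit Legendre series, evaluated on the solutions of an explicit variational problem. No determinantal formula is used. For a constant profile each level has the law of a Wishart spectrum, but the limit differs at time-like separation from the field of overlapping Wishart matrices.

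## 1 Introduction

Interlacing particle systems in $2+1$ dimensions are usually solvable only along space-like paths, on which the level decreases as time increases. Along such paths, Borodin and Ferrari [BF] proved Gaussian free field fluctuations for a model in the anisotropic KPZ class. Kuan [K] realized the space-like laws of this model by a non-commutative random walk on $U(\mathfrak{gl}_N)$, and showed that the walk also has a Gaussian limit along time-like paths. The resulting three-dimensional field is that of time-dependent Wigner minors [B].

Zhou [Z] carried out this program for the growth model with a reflecting wall of [BK], using a walk on $U(\mathfrak{so}_{N+1})$. Zhou then compared the limit with the field of overlapping Wishart matrices [DP, KZ], and found that the two already differ along space-like paths. This suggests two questions. First, since the walk is identified with the particles only along space-like paths, what is the three-dimensional field of a classical particle system whose levels do have Wishart laws? Second, does such a field survive when a wall or an inhomogeneity takes away the determinantal formulas?

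We answer both questions for RSK growth with independent exponential weights. The weight at $x\in\mathbb Z^2$ has mean $\rho(x/L)$, where $\rho\ge0$ is bounded, compactly supported and continuous almost everywhere. For example, $\rho$ may vanish on one side of a curved wall. When $\rho$ is constant on a rectangle, the RSK shape $\lambda$ has the law of a complex Wishart spectrum [J], and this remains true jointly as columns are added [DW]. Theorem 5.1 shows that, for any finite family of profiles and thresholds $a$, the centered statistics $\sum_i(\lambda_i/L-a)_+$ have a joint Gaussian limit with covariance
$$\int\rho(x)\rho'(x)\,C\big(s(x),s'(x)\big)\,dx .$$
Here $s$ and $s'$ are the limiting local slopes of the optimal last passage paths, and $C$ is the explicit kernel (2.5). To our knowledge, for a general profile the result is new even for a single shape. We make no claim about other weight distributions, or about the dynamics of [BK].

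The closest earlier results concern optimal families of disjoint paths. Their scaling exponents were found in [BGHH], and Sjöstrand [Sj] proved a variational law of large numbers for locally uniform permutations. Our variational argument follows the pattern of [CKP, Sj]. Our exact computation uses the link between paths on a cylinder and rigged configurations proposed in [LPS], in a form that follows from [F, Sa]. The use of the fermionic formula as an entropy comes from the thermodynamic Bethe ansatz for box-ball systems [KLO, KMP]. The local form of the covariance resembles that in stochastic homogenization [DGO]. To pass from entropy estimates, which live on the scale $L^2$, to fluctuations of size $L$, we use a stability version of Gaussian inequalities for convex functions from [PV, Ch].

**Outline of the paper.** Section 2 collects the results we quote and defines the model. In section 3 we solve a problem of disjoint paths on a cylinder. In section 4 we find the limit shape of the optimal paths for a general profile. In section 5 we prove the Gaussian limit and compare it with the Wishart field.

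## 2 Preliminaries

### 2.1 Representation theory

Fix $n\ge2$. Let $B^{k,l}$ be the set of semistandard tableaux with $k$ rows of length $l$ and entries in $\{1,\dots,n\}$. For rectangular tableaux $b,c$ there are unique $\tilde b,\tilde c$ of the same respective shapes with $b\cdot c=\tilde c\cdot\tilde b$ in the plactic monoid. The energy $\mathcal H(b,c)$ is the number of boxes of $b\cdot c$ below the rows of the taller factor. This exchange commutes with the $\mathfrak{gl}_n$ crystal operators, and $\mathcal H$ is invariant under them (see e.g. [Sh]).

We identify a one-row tableau $b$ with its vector of multiplicities $(b_1,\dots,b_n)$. Let $\mathbf b=(b^1,\dots,b^M)$ be a sequence of rows of lengths $r_1,\dots,r_M$. Place $c\in B^{k,l}$ on its right and move it to the left end by $M$ exchanges. Write $\mathcal D(\mathbf b,c)$ for the sum of the $M$ energies.

The sequence $\mathbf b$ is *highest* if its concatenation is a reverse lattice word. The Kerov–Kirillov–Reshetikhin bijection attaches to a highest $\mathbf b$ a *configuration*, which is a list of partitions $\mu^1,\dots,\mu^{n-1}$. Set $\mu^0=(r_1,\dots,r_M)$, $\mu^n=\emptyset$ and
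$$E_{k,l}=\sum_j\min(l,\mu^k_j),\qquad m_{k,l}=-\Delta_lE_{k,l},\qquad p_{k,l}=\Delta_kE_{k,l}.$$
Here $\Delta_k,\Delta_l$ are centered second differences. Sums and products over $(k,l)$ run over $1\le k<n$ and $l\ge1$.

**Theorem 2.1.**

1. [KR] The number of highest sequences with a given configuration is $\prod\binom{m_{k,l}+p_{k,l}}{m_{k,l}}$ if all $p_{k,l}\ge0$, and is zero otherwise. Their highest weight has parts $|\mu^{k-1}|-|\mu^k|$.
2. [Sa] If $\mathbf b$ is highest and $c$ is the highest element of $B^{k,l}$, then $\mathcal D(\mathbf b,c)=E_{k,l}$.

For subsets $I,J\subset\mathbb Z/n\mathbb Z$ of size $n-k$, let $A_b(I,J)\in[0,\infty]$ be the least cost of turning $I$ into $J$ in one step. In a step, each $i\in I$ either stays, at cost $b_i$, or moves to $i-1$. A move costs $l$ if $i=1$ and is free otherwise.

**Theorem 2.2** [F]**.** For $1\le k<n$ there are real functions $\psi_I$ on $B^{k,l}$ such that, for every row $b$ with $b\cdot c=\tilde c\cdot\tilde b$,
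$$\mathcal H(b,c)+\psi_I(\tilde c)=\min_J\big(A_b(I,J)+\psi_J(c)\big).$$

This is the tropical form of Frieden's geometric $R$-matrix and coenergy. In [F], $c$ is lifted to an $(n-k)$-plane, $b$ to a cyclic bidiagonal matrix, and $\tilde c$ to the image of the plane under this matrix. The energy lifts to the factor by which the last Plücker coordinate is multiplied. The $\psi_I$ are the normalized tropical Plücker coordinates, and the displayed identity is the tropicalized Cauchy–Binet formula.

### 2.2 RSK growth with a profile

Let $(w_x)_{x\in\mathbb Z^2}$ be independent exponential variables of mean one. We identify $x$ with the unit cell whose upper right corner is $x$.

**Definition 2.1.** A *profile* is a bounded function $\rho:\mathbb R^2\to[0,\infty)$ that has compact support and is continuous almost everywhere.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the RSK shape of the array $\rho(x/L)w_x$. By Greene's theorem [G], $\lambda_1+\dots+\lambda_k$ is the largest weight of $k$ disjoint up-right paths. In a square containing the array, these paths may be taken to start in the $k$ lowest cells of the first column and to end in the $k$ highest cells of the last. For $a\ge0$ put
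$$F_L(\rho,a)=\sum_i(\lambda_i-aL)_+ .$$

The shapes $\lambda^N(t)$ of the subarrays on $[1,t]\times[1,N]$ form a Markov system of interlacing particles on $[0,\infty)$, with level $N$ and time $t$. Its height function $H(y,N,t)=\#\{i:\lambda^N_i(t)>y\}$ satisfies
$$\int_{aL}^\infty H(y,\lfloor\eta L\rfloor,\lfloor\tau L\rfloor)\,dy=F_L\big(\rho\mathbf 1_{(0,\tau]\times(0,\eta]},a\big).\tag{2.1}$$

We now encode families of paths by surfaces. Let $\mathbb T=\{(u,v):u,v\ge0,\ u+v\le1\}$. A Lipschitz function $h$ is *admissible* if its slope $s_h=(-\partial_1h,\partial_2h)$ lies in $\mathbb T$ almost everywhere. Admissibility is preserved by maxima, minima, convex combinations and gluing. An admissible function on a rectangle extends to the plane by projecting onto the rectangle. Write $\ell_s$ for the linear function of slope $s$.

For a square $S$, let $\phi_h(S)$ be the value of $h$ at the upper left corner minus its value at the lower right corner. For a union of cells $A$, put $W(h;A)=\sum_{x\subset A}w_x\phi_h(x)$.

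Disjoint paths crossing a lattice rectangle define an admissible $h$ that increases by one across each path. We interpolate it linearly on the triangles cut out by the descending diagonals. Then $\phi_h(x)$ is the indicator that $x$ is visited. Conversely, the lattice increments of an admissible function form a fractional flow with unit vertex capacities. Fix a square $D$ with integer corners whose interior contains the support of $\rho$. Integrality of network flows gives, for integer $L$,
$$F_L(\rho,a)=\max_h\Big(\sum_x\rho(x/L)w_x\phi_h(x)-aL\,\phi_h(LD)\Big).\tag{2.2}$$

For $s=(u,v)\in\mathbb T$, write $u=\sin^2\frac\alpha2$ and $v=\sin^2\frac\beta2$ with $\alpha,\beta\in[0,\pi]$. Define
$$\sigma(s)=\sin^2\frac{\alpha+\beta}2=\Big(\sqrt{u(1-v)}+\sqrt{v(1-u)}\Big)^2,\qquad R(s)=\frac{\sin\beta}{\sin\alpha}.\tag{2.3}$$
On the interior $\mathbb T^\circ$, the Hessian of $\sigma$ has negative diagonal and determinant $4\sin^2(\alpha+\beta)/(\sin\alpha\sin\beta)^2$. Thus $\sigma$ is strictly concave there. By compactness and concavity, the functional
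$$\mathcal J(h)=\int\rho\,\sigma(s_h)\,dx-a\,\phi_h(D)\tag{2.4}$$
attains its maximum over admissible functions.

Let $P_j$ be the Legendre polynomials and $\mathcal P_j(y)=\int_0^yP_j(1-2t)\,dt$. For $s,s'\in\mathbb T^\circ$ set
$$C(s,s')=\sum_{j\ge0}\mathcal P_j(\sigma(s))\,\mathcal P_j(\sigma(s'))\big((j+1)\varkappa^j-j\varkappa^{j+1}\big),\qquad\varkappa=\min\Big(\frac{R(s)}{R(s')},\frac{R(s')}{R(s)}\Big).\tag{2.5}$$
The last factor lies in $[0,1]$ and $|\mathcal P_j|\le1/(2j+1)$, so $C$ is bounded and continuous. Since $\mathcal P_j(0)=\mathcal P_j(1)=0$ for $j\ge1$, we set $C(s,s')=\sigma(s)\sigma(s')$ when $\sigma(s)$ or $\sigma(s')$ belongs to $\{0,1\}$.

### 2.3 Convex functions of Gaussian vectors

Write $w_x=|\zeta_x|^2/2$, with $\zeta_x$ a standard Gaussian vector in $\mathbb R^2$. Then (2.2) is a convex function of a finite Gaussian vector $\zeta$. Realize $\zeta$ as the value at time one of a Brownian motion with filtration $(\mathcal F_t)$. For a random vector $V$ define
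$$\|V\|_*^2=\int_0^1\mathbb E\big|\mathbb E[V\mid\mathcal F_t]\big|^2dt\le\mathbb E|V|^2.$$
This is a Hilbert seminorm, and its square is a sum over coordinates. The Clark–Ocone formula gives $\operatorname{Var}Y=\|\nabla Y\|_*^2$.

**Lemma 2.1.** Let $Y\ge0$ be a convex function of $\zeta$ of at most quadratic growth, and let $\Lambda(\theta)=\log\mathbb Ee^{\theta(Y-\mathbb EY)}$. Fix $\theta>0$ with $\Lambda(\theta)<\infty$. Then
$$2\theta^{-2}\Lambda(-\theta)\le\operatorname{Var}Y\le2\theta^{-2}\Lambda(\theta).\tag{2.6}$$
Suppose that $V$ is square integrable and that $Y(\zeta+y)\ge Y(\zeta)+\langle V,y\rangle-\delta$ for all $y$, where $\delta\ge0$ is random. Then
$$\|V-\nabla Y\|_*^2\le8\theta^{-2}\big(\Lambda(\theta)-\Lambda(-\theta)\big)+8\theta^{-1}\mathbb E\delta.\tag{2.7}$$

*Proof.* The Boué–Dupuis formula [BD] states that
$$\log\mathbb Ee^{X(\zeta)}=\sup_y\mathbb E\Big[X\Big(\zeta+\int_0^1y_t\,dt\Big)-\frac12\int_0^1|y_t|^2dt\Big],$$
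with the supremum over adapted square integrable processes. It holds when $X$ and $e^X$ are integrable [HW]. For $X=\theta Y$, insert the assumed inequality and take $y_t=\theta\,\mathbb E[V\mid\mathcal F_t]$. For $X=-\theta Y$, insert it and maximize over $y$. This gives
$$\Lambda(-\theta)-\theta\,\mathbb E\delta\le\tfrac12\theta^2\|V\|_*^2\le\Lambda(\theta)+\theta\,\mathbb E\delta.$$
The case $V=\nabla Y$, $\delta=0$ is (2.6). The vector $(V+\nabla Y)/2$ satisfies the assumption with $\delta/2$. Now (2.7) follows from
$$\|V-\nabla Y\|_*^2=2\|V\|_*^2+2\|\nabla Y\|_*^2-4\|(V+\nabla Y)/2\|_*^2.\qquad\square$$

## 3 Disjoint paths on a cylinder

In this section we compute the local quantities from which the covariance is built.

Consider the cells $\{1,\dots,M\}\times\mathbb Z/n\mathbb Z$, and $k$ disjoint up-right paths that cross from left to right with free endpoints. Their cost is the weight of the unvisited cells, plus $Q$ for every step from row $n$ to row $1$. Let $\mathcal E_k(Q)$ be the least cost. For $k=0$ we allow closed vertical loops, so that $\mathcal E_0(Q)=\sum_t\min(Q,r_t)$, where $r_t$ is the weight of column $t$. Fractional flows of flux $k$ give the same minimum, so $\mathcal E_k$ is convex in $k$.

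For $z=(v,q)$ in $\mathcal O=(0,1)\times(0,\infty)$ put
$$Z(z)=\sum_xw_x-\mathcal E_{\lfloor nv\rfloor}(nq),\qquad\Phi(z)=\frac{1-q+\sqrt{(1-q)^2+4qv}}2.$$
The variable $Z(z)$ is nonnegative and convex in $\zeta$.

We attach a slope to $z$ as follows. With $v=\sin^2\frac\beta2$, let $\omega=qe^{i\beta}$, and define $\alpha$ by $\arg(\omega-1)=\alpha+\beta$. Put $u=\sin^2\frac\alpha2$ and $s=(u,v)$. Trigonometry in the triangle with vertices $0,1,\omega$ gives
$$|\omega-1|=\sqrt{(1-q)^2+4qv}=R(s),\qquad-\partial_q\Phi=u,\qquad\Phi+qu=\sigma(s).\tag{3.1}$$
The map $z\mapsto s$ is a bijection from $\mathcal O$ to $\mathbb T^\circ$, and we also write $Z(s)$ for $Z(z)$. If $\sigma(s)=1$, we set $Z(s)=\sum w_x$.

**Theorem 3.1.** There are multiples $M=M_n$ of $n$, with $M/n\to\infty$, for which the following statements hold.

1. $\mathbb EZ(z)/(Mn)\to\Phi(z)$ for all $z\in\mathcal O$.
2. Let $Y=\sum_iZ(s_i)$ have one or two terms. Put $\Sigma^2=\sum_{i,j}C(s_i,s_j)$ and $\Lambda_n(\theta)=(Mn)^{-1}\log\mathbb Ee^{\theta(Y-\mathbb EY)}$. As $\theta\downarrow0$,
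$$\limsup_n\Lambda_n(\theta)\le\tfrac12\Sigma^2\theta^2+o(\theta^2),\qquad\liminf_n\Lambda_n(-\theta)\ge\tfrac12\Sigma^2\theta^2-o(\theta^2).$$
3. $\operatorname{Cov}(Z(s),Z(s'))/(Mn)\to C(s,s')$.

We derive an exponential identity in section 3.1 and a Green function in section 3.2. In section 3.3 we use them to describe small perturbations of the law of the weights. The theorem is proved in section 3.4.

### 3.1 An exponential identity

Let $U_n(v,q)=\mathcal E_{nv}(nq)/(Mn)$, interpolated linearly in $v$. This function is convex in $v$. It is concave, nondecreasing and $1$-Lipschitz in $q$. If $\bar w$ is the average weight, then
$$0\le U_n(v,q)\le(1-v)\min(q,\bar w).\tag{3.2}$$
For $g\in C_c^\infty(\mathcal O)$ define the linear functional
$$X_g(U)=-\int_{\mathcal O}U\Big[\partial_q^2g+\partial_v^2\Big(\frac{v(1-v)}{q^2}(e^g-1)\Big)\Big]dv\,dq.$$

**Proposition 3.1.** The sequence $M=M_n$ can be chosen so that, for all such $g$ and all $t<1$,
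$$\frac1{Mn}\log\mathbb E\exp\big(Mn\,[X_g(U_n)+t\bar w]\big)\longrightarrow-\log(1-t).$$

*Proof.* In the first three steps $n$ is fixed, $M\to\infty$, and the weights are i.i.d. geometric. The columns then form a sequence $\mathbf b$ of one-row tableaux, which is uniform given the lengths $r_t$. Give $\mathbf b$ the configuration of the highest element $\mathbf b^*$ of its crystal component.

*Step 1.* We claim that
$$\mathcal E_k(l)=E_{k,l}+O(1),\tag{3.3}$$
with a constant depending only on $n,k,l$.

Record the $n-k$ rows in which no path crosses a given column boundary. From one boundary to the next, such a row $i$ stays if its cell is unvisited, and moves to $i-1$ if a path steps up from $i-1$ to $i$. This identifies path families and their costs with the sequences of steps in Theorem 2.2. Iterating that theorem gives $\mathcal D(\mathbf b,c)=\mathcal E_k(l)+O(1)$ for every $c\in B^{k,l}$.

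Rotating the array by $180^\circ$ preserves $\mathcal E_k(l)$. On words it acts as the shape-preserving anti-automorphism of the plactic monoid. Hence the same estimate holds for the energy collected when $c$ moves from left to right. That energy is constant on the crystal component of $(c,\mathbf b)$, whose highest element has the form $(c^*,\mathbf b^*)$. So $\mathcal E_k(l)$ changes by $O(1)$ when $\mathbf b$ is replaced by $\mathbf b^*$. Theorem 2.1(2) now gives (3.3).

*Step 2.* Let $d_{k,l}=|B^{k,l}|$, with $d_{k,l}=1$ if $k\in\{0,n\}$ or $l=0$. Weyl's dimension formula gives
$$\pi_{k,l}:=\frac{d_{k,l-1}d_{k,l+1}}{d_{k,l}^2}=\frac{l(l+n)}{(l+k)(l+n-k)},\qquad1-\pi_{k,l}=\frac{d_{k-1,l}d_{k+1,l}}{d_{k,l}^2}.$$
Summing by parts in both variables, we find
$$\sum\big(p\,\Delta_l\log d+m\,\Delta_k\log d\big)=\sum_lE_{0,l}\,\Delta_l\log d_{1,l}=-\sum_t\log d_{1,r_t}.$$
By Theorem 2.1(1), a configuration $\mu$ with all $p_{k,l}\ge0$ therefore has conditional probability
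$$\dim(\mu)\prod_{k,l}\binom{m+p}{m}\pi^p(1-\pi)^m\tag{3.4}$$
given the lengths. Here $\dim(\mu)$ is the dimension of the corresponding irreducible representation.

*Step 3.* For a finitely supported array $g_{k,l}$, set
$$\gamma=\log\big(\pi+(1-\pi)e^g\big),\qquad X=\sum\big(gm-\gamma(m+p)\big).$$
Multiplying (3.4) by $e^X$ replaces $\pi$ by $\tilde\pi=\pi e^{-\gamma}\in(0,1)$. We claim that
$$\mathbb Ee^X=e^{o(M)}.\tag{3.5}$$

Each factor of the new product is a binomial probability, so it is at most one. With $T=\sum r_t$, there are $e^{O(\sqrt T)}$ configurations, and $\dim(\mu)$ is at most polynomial in $T$. This proves the upper bound.

For the lower bound we exhibit one configuration. Take $l_0$ beyond the support of $g$, and put $y_{k,l}=(1-\tilde\pi_{k,l})/\tilde\pi_{k,l}$. Solve $(\Delta_l+y\Delta_k)\bar E=0$ for $1\le k<n$ and $1\le l\le l_0$, with boundary conditions
$$\bar E_{0,l}=\mathbb E\min(l,r_1),\qquad\bar E_{n,l}=\bar E_{k,0}=0,\qquad\bar E_{k,l}=\bar E_{k,l_0}\quad(k\ge1,\ l\ge l_0).$$
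The matrix $-(\Delta_l+y\Delta_k)$ is minus the generator of an irreducible killed chain, so its inverse has positive entries. Apply $\Delta_k$ to the equation. We find that $\bar p=\Delta_k\bar E$ solves the transposed system with a source on $k=1$. The source is positive because $\bar E_{0,l}$ is increasing and concave. Hence $\bar p>0$ and $\bar m:=-\Delta_l\bar E=y\bar p>0$ for $l\le l_0$.

By the law of large numbers for the $r_t$, with probability tending to one the numbers $\lfloor M\bar E_{k,l}\rfloor$, $k\ge1$, define a configuration with all $p_{k,l}\ge0$. Since $\bar m/(\bar m+\bar p)=1-\tilde\pi$, Stirling's formula shows that its factors with $l\le l_0$ are $e^{-o(M)}$. For $l>l_0$ we have $m=0$, $p=O(M)$ and $1-\pi=O(l^{-2})$, with constants independent of $l_0$. These factors contribute $e^{-O(M/l_0)}$. Letting $l_0\to\infty$ proves (3.5).

*Step 4.* Let the $w_x$ be exponential with any fixed mean. Apply (3.5) to the geometric weights $\lfloor nw_x\rfloor$ and to $g_{k,l}=g(k/n,l/n^2)$. For large $n$,
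$$X=-\sum E_{k,l}\big[\Delta_l(g-\gamma)+\Delta_k\gamma\big].$$
As a function of $(k/n,l/n^2)$, the quantity $n^2\gamma$ converges in $C^2$ to $v(1-v)q^{-2}(e^g-1)$. By (3.3),
$$E_{k,l}=Mn^2\big(U_n(k/n,l/n^2)+O(1/n)\big)+O_n(1).$$
The functions $U_n$ are locally bounded and locally Lipschitz, with deterministic constants. Thus $X/(Mn)-X_g(U_n)\to0$ uniformly in the weights, as $M\to\infty$ and then $n\to\infty$.

Tilting by $e^{tMn\bar w}$ changes the mean of the weights and produces the factor $(1-t)^{-Mn}$. This proves the proposition as an iterated limit. Choose $M_n$ diagonally for a countable dense family of pairs $(g,t)$. The remaining pairs follow from (3.2) and monotonicity in $t$. $\square$

### 3.2 The Green function

Let $\mathcal L=\partial_q^2+v(1-v)q^{-2}\partial_v^2$. The functions $f_j=\sqrt{j(j+1)(2j+1)}\,\mathcal P_j$, $j\ge1$, form an orthonormal basis of $L^2\big(\frac{dv}{v(1-v)}\big)$. They satisfy $v(1-v)f_j''=-j(j+1)f_j$. Define
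$$G_j(q,\tilde q)=\frac{\min(q,\tilde q)^{j+1}}{(2j+1)\max(q,\tilde q)^j},\qquad G(z,\tilde z)=\frac1{\tilde v(1-\tilde v)}\sum_{j\ge1}f_j(v)f_j(\tilde v)G_j(q,\tilde q).$$
We also need the measure
$$\mathsf m_0=\partial_q^2\Phi\,dv\,dq=2v(1-v)R^{-3}\,dv\,dq,$$
which has total mass $\int_0^1(1-v)\,dv=\frac12$.

**Lemma 3.1.** The kernel $G$ is nonnegative, and is continuous off the diagonal up to $\tilde v\in\{0,1\}$. Locally uniformly in $z\in\mathcal O$, it is $O(1+\log_+|z-\tilde z|^{-1})$, and it is $O(\tilde q^2)$ as $\tilde q\to0$. Moreover,
$$\sigma(s)\sigma(s')+\int G(z,\cdot)G(z',\cdot)\,d\mathsf m_0=C(s,s').\tag{3.6}$$

*Proof.* The addition theorem for Legendre polynomials gives
$$\frac{f_j(v)f_j(\tilde v)}{2j+1}=\frac{\sin\beta\sin\tilde\beta}{4\pi}\int_0^\pi P_j(\cos\beta\cos\tilde\beta+\sin\beta\sin\tilde\beta\cos\varphi)\cos\varphi\,d\varphi.$$
Sum the Legendre generating function and integrate by parts. With $y=\Im\omega$ and $\tilde y=\Im\tilde\omega$, the result is
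$$\tilde v(1-\tilde v)\,G(z,\tilde z)=\frac{y^2\tilde y^2}{4\pi}\int_0^\pi\frac{\sin^2\varphi\,d\varphi}{\big(|\omega-\tilde\omega|^2+2y\tilde y(1-\cos\varphi)\big)^{3/2}}.\tag{3.7}$$
For $q=\tilde q$ we take (3.7) as the definition. Since $\tilde y^2=4\tilde q^2\tilde v(1-\tilde v)$, the stated bounds follow.

Both the right side of (3.7) and the measure $\frac{dv\,dq}{v(1-v)}=\frac{2\,d^2\omega}{\Im\omega}$ are invariant under real translations of $\omega$. We may therefore evaluate the integral in (3.6) in polar coordinates centered at $1$. By (3.1), this replaces $(v,q)$ with $(\sigma,R)$. Orthonormality then gives
$$\sum_{j\ge1}f_j(\sigma(s))f_j(\sigma(s'))\int_0^\infty2G_j(R(s),r)\,G_j(R(s'),r)\,\frac{dr}{r^3}.$$
The last integral equals $\frac1{2j+1}\big(\frac{\varkappa^j}j-\frac{\varkappa^{j+1}}{j+1}\big)$. We obtain the terms $j\ge1$ of (2.5), and the term $j=0$ is $\sigma(s)\sigma(s')$. $\square$

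### 3.3 Laws of small entropy

Let $\nu_n$ be laws of the weights on the cylinder whose relative entropy with respect to $\mathbb P$ is $O(Mn)$. Along a subsequence,
$$\frac{\operatorname{Ent}(\nu_n\mid\mathbb P)}{Mn}\to\mathcal I,\qquad\mathbb E_{\nu_n}\bar w\to b,\qquad\mathbb E_{\nu_n}U_n\to U\ \text{ locally uniformly on }\mathcal O.$$
We call $(U,b,\mathcal I)$ a *state*. To it we attach the measures
$$\mathsf m=-\partial_q^2U\ge0,\qquad\mathsf p=v(1-v)q^{-2}\partial_v^2U\ge0,\qquad\xi=\mathsf m-\mathsf p=-\mathcal LU.$$
Proposition 3.1 and the entropy inequality $\mathbb E_\nu X\le\operatorname{Ent}(\nu\mid\mathbb P)+\log\mathbb Ee^X$ give
$$\int g\,d\xi-\int(e^g-1-g)\,d\mathsf p+tb+\log(1-t)\le\mathcal I.\tag{3.8}$$

By (3.2), $\mathsf m$ has mass at most $\frac12$. Letting $g\downarrow-1$ in (3.8) shows that $\mathsf p$ has mass $O(1+\mathcal I)$. Hence (3.8) extends to bounded Borel functions $g$. For $\mathcal I\le1$, taking $g$ with values $\pm\sqrt{\mathcal I}$, and separately optimizing over $t$, we get
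$$|\xi|(\mathcal O)+|b-1|=O(\sqrt{\mathcal I}).\tag{3.9}$$

The first derivatives of $U$ are locally bounded. On compact subsets of $\mathcal O$, both $\mathsf m$ and $\mathsf p$ therefore give mass $O(r)$ to discs of radius $r$. By Lemma 3.1, $G(z,\cdot)^2$ is uniformly integrable for these measures, over all states with $\mathcal I\le1$ and locally uniformly in $z$.

**Proposition 3.2.** Fix $z\in\mathcal O$. Uniformly over states, as $\mathcal I\to0$,
$$b-U(z)=\Phi(z)+(b-1)\sigma(s)-\int G(z,\cdot)\,d\xi+O\big(\mathcal I\log(1/\mathcal I)\big).\tag{3.10}$$
The error vanishes if $\mathcal I=0$. Moreover, $\mathsf m$ and $\mathsf p$ converge weakly to $\mathsf m_0$.

*Proof.* We first control the boundary values. Let $d(q)=U(0+,q)-\min(q,b)$, which is nonpositive by (3.2). We claim that
$$|d(q)|\le\mathcal I\,q/|q-1|.\tag{3.11}$$

A family of $k$ paths visiting a set $A$ makes $|A|-kM$ upward steps. This differs from $n$ times the number of steps from row $n$ to row $1$ by at most $kn$. So for $k=\lfloor nv\rfloor$,
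$$Z(v,q)\le\max_A\sum_{x\in A}(w_x-q)+qk(M+n),$$
and there are at most $\binom nk^{M+1}$ sets $A$. With $t=1-1/q$ we have $\mathbb Ee^{t(w_x-q)}=qe^{1-q}\le1$. Apply the entropy inequality to $\max_At\sum_A(w_x-q)$ if $q>1$, and to $\max_At\sum_{A^c}(w_x-q)$ if $q<1$. Letting $n\to\infty$ and then $v\to0$ gives $U(0+,q)\ge b-\mathcal I/|t|$ in the first case and $U(0+,q)\ge q-\mathcal I/|t|$ in the second. This proves (3.11).

Next, the function $U^b(v,q)=b-b\,\Phi(v,q/b)$ is bounded and solves $\mathcal LU^b=0$. Its boundary values are $\min(q,b)$ at $v=0$ and $0$ at $v=1$. We show that
$$U(z)-U^b(z)=\int G(z,\cdot)\,d\xi+\int_0^\infty G\big(z,(0,r)\big)\,\frac{d(r)}{r^2}\,dr.\tag{3.12}$$

Let $y_j(q)=\int_0^1(U-U^b)f_j\frac{dv}{v(1-v)}$. Two integrations by parts in $v$ give, in the sense of distributions,
$$y_j''-\frac{j(j+1)}{q^2}y_j=-\int\frac{f_j(v)}{v(1-v)}\,\xi(dv,\cdot)-f_j'(0)\frac{d(q)}{q^2}.$$
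The solution obtained from the kernel $G_j$ is $O(1+q)$, and $y_j$ is bounded. Their difference is a combination of $q^{j+1}$ and $q^{-j}$, so it vanishes. The functions $f_j/(v(1-v))$ span the polynomials. Hence, for each $q$, (3.12) holds for almost every $v$. Both sides are continuous, by the uniform integrability noted above, so it holds everywhere.

Since $d$ is $1$-Lipschitz, (3.11) also gives $d(r)=O(\sqrt{\mathcal I})$ for $|r-1|\le\sqrt{\mathcal I}$. The last integral in (3.12) is therefore $O(\mathcal I\log(1/\mathcal I))$. By (3.1) and (3.9),
$$b\,\Phi(v,q/b)=\Phi(z)+(b-1)\sigma(s)+O(\mathcal I).$$
This proves (3.10).

Finally, (3.9) and uniform integrability give $U\to1-\Phi$. So $\mathsf m\to\mathsf m_0$ vaguely. No mass escapes, because $\mathsf m(\mathcal O)\le\frac12=\mathsf m_0(\mathcal O)$. The statement for $\mathsf p$ follows from (3.9). $\square$

### 3.4 Proof of Theorem 3.1

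For $\nu_n=\mathbb P$ we have $\mathcal I=0$, $b=1$ and $\xi=0$. Thus (3.10) proves (1).

For (2), put $\bar\sigma=\sum_i\sigma(s_i)$ and $\Gamma=\sum_iG(z_i,\cdot)\ge0$. Terms with $\sigma(s_i)=1$ are omitted from $\Gamma$. By (3.6), $\Sigma^2=\bar\sigma^2+\int\Gamma^2d\mathsf m_0$. For any state, (3.10) gives
$$\Psi:=\lim\frac{\mathbb E_{\nu_n}Y-\mathbb EY}{Mn}=\bar\sigma(b-1)-\int\Gamma\,d\xi+o(\sqrt{\mathcal I}).\tag{3.13}$$

*Upper bound.* Use (3.8) with $t=c\bar\sigma$ and $g=-c\Gamma$, where $c=\sqrt{2\mathcal I}/\Sigma$. This choice of $g$ is allowed by truncation. Since $e^g-1-g\le g^2/2$ for $g\le0$, and $\int\Gamma^2d\mathsf p\to\int\Gamma^2d\mathsf m_0$, we obtain
$$\Psi\le(\Sigma+o(1))\sqrt{2\mathcal I}.$$

Now take $d\nu_n\propto e^{\theta Y}d\mathbb P$, along a subsequence realizing $\limsup\Lambda_n(\theta)$. Write $\mathcal I_n$ for its entropy per cell and $b_n=\mathbb E_{\nu_n}\bar w$. From $\Lambda_n\ge0$ and $0\le Y\le2\sum w_x$ we get $\mathcal I_n\le2\theta b_n$. The entropy inequality gives $b_n\le2\mathcal I_n+2\log2$. Hence $\mathcal I=O(\theta)$, and
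$$\limsup_n\Lambda_n(\theta)=\theta\Psi-\mathcal I\le\tfrac12\big(\Sigma^2+o(1)\big)\theta^2.$$

*Lower bound.* Fix $g\in C_c^\infty(\mathcal O)$. Along a subsequence realizing $\liminf\Lambda_n(-\theta)$, take
$$d\nu_n\propto\exp\big(Mn\,[X_{\theta g}(U_n)-\theta\bar\sigma\bar w]\big)\,d\mathbb P.$$
By Proposition 3.1, the resulting state attains equality in (3.8) at the pair $(\theta g,-\theta\bar\sigma)$. The first variation of the left side of (3.8) vanishes there, which gives
$$\mathsf m=e^{\theta g}\mathsf p,\qquad b=(1+\theta\bar\sigma)^{-1}.$$
In particular $\mathcal I=O(\theta^2)$. Proposition 3.2 and (3.13) now give
$$\mathcal I=\frac{\theta^2}2\Big(\bar\sigma^2+\int g^2d\mathsf m_0\Big)+o(\theta^2),\qquad\Psi=-\theta\Big(\bar\sigma^2+\int\Gamma g\,d\mathsf m_0\Big)+o(\theta).$$
The entropy inequality gives $\liminf\Lambda_n(-\theta)\ge-\theta\Psi-\mathcal I$. Divide by $\theta^2$, let $\theta\downarrow0$, and then let $g\to\Gamma$ in $L^2(\mathsf m_0)$. This proves (2).

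By (2) and (2.6), $\operatorname{Var}Y/(Mn)\to\Sigma^2$. Polarization proves (3). $\square$

## 4 The limit shape of the optimal paths

In this section we fix a profile $\rho$ and $a\ge0$. Let $h_L$ be a measurable maximizer in (2.2) that comes from a family of paths. Let $s(x)$ be the slope of a maximizer of (2.4), and set
$$\Omega^\circ=\{\rho>0,\ 0<\sigma(s)<1\},\qquad\Omega^1=\{\rho>0,\ \sigma(s)=1\}.$$
Tile the plane by $n\times n$ squares, and let $S(x)$ be the square containing $Lx$.

**Theorem 4.1.** We have $\mathbb EF_L(\rho,a)/L^2\to\max\mathcal J$. Moreover:

1. Up to null sets, $\sigma(s)$ on $\{\rho>0\}$ and $s$ on $\Omega^\circ$ do not depend on the maximizer, and $s\in\mathbb T^\circ$ on $\Omega^\circ$.
2. The function $x\mapsto\mathbb E\big[w_{\lceil Lx\rceil}\phi_{h_L}(\lceil Lx\rceil)\big]$ converges weakly to $\sigma(s(x))$ on $\{\rho>0\}$.
3. As $n\to\infty$ and $L/n\to\infty$,
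$$\frac1n\int_{\Omega^\circ}\mathbb E\operatorname*{osc}_{S(x)}\big(h_L-\ell_{s(x)}\big)\,dx\to0.$$

### 4.1 The cell problem

Let $V_K(s)$ be the maximum of $W(h;[0,K]^2)$ over admissible $h$ that equal $\ell_s$ on the boundary. Gluing shows that $\mathbb EV_K(s)/K^2$ has a limit $\sigma_0(s)\in[0,1]$, and taking convex combinations shows that it is concave. We use it on $\mathbb T^\circ$, where the convergence is locally uniform, and extend it continuously to $\mathbb T$. The Efron–Stein inequality gives $\operatorname{Var}V_K\le K^2$, so $V_K/K^2\to\sigma_0$ in mean.

**Lemma 4.1.** Let $s$ be at distance at least $c$ from $\partial\mathbb T$, and let $h$ be admissible on a square $S$. There is an admissible $\hat h$, equal to $\ell_s$ on $\partial S$, such that $\phi_{\hat h}=\phi_h$ on all cells at distance at least $c^{-1}\operatorname{osc}_S(h-\ell_s)$ from $\partial S$.

*Proof.* Add a constant to $h$ so that $h-\ell_s$ vanishes somewhere in $S$. Take the median of $h$ and the two admissible functions $\ell_s\pm c\operatorname{dist}(\cdot,\partial S)$. $\square$

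**Lemma 4.2.** For $\delta>0$ there are a finite set $\mathcal A_\delta$ of admissible functions on $[0,1]^2$ and random variables $\varepsilon_K\ge0$, with $\mathbb E\varepsilon_K\to0$, such that the following holds. For every admissible $h$ on $[0,K]^2$, some $f\in\mathcal A_\delta$ satisfies
$$\operatorname{osc}\big(h(K\cdot)/K-f\big)\le\delta,\qquad W(h;[0,K]^2)\le K^2\Big(\int\sigma_0(s_f)+\delta+\varepsilon_K\Big).$$

*Proof.* Fix an admissible $f$ and a small $c>0$. Put $f^c=(1-c)f+c\,\ell_{(1/3,1/3)}$, and define $h^c$ in the same way. The slopes of $f^c$ are at distance at least $c/5$ from $\partial\mathbb T$.

By the theorems of Rademacher, Lebesgue and Vitali, there are finitely many disjoint squares $S_i$, with sides $r_i$ and total area at least $1-c$, and slopes $s_i$ of $f^c$, such that
$$\operatorname*{osc}_{S_i}(f^c-\ell_{s_i})\le c^2r_i,\qquad\sum r_i^2\sigma_0(s_i)\le\int\sigma_0(s_{f^c})+c.$$

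Suppose that $\operatorname{osc}(h(K\cdot)/K-f)<c^2\min r_i$. Apply Lemma 4.1 to $h^c$ in a largest lattice square inside each $KS_i$. This bounds $W(h^c)$ by the sum of the cell problems in these squares, plus the weight of a deterministic set of $O(cK^2)+o(K^2)$ cells. Also $W(h)\le W(h^c)+c\sum w_x$. For small $c$, this proves the bound for all $h$ in a neighborhood of $f$. Admissible functions modulo constants form a compact set, so finitely many such neighborhoods suffice. $\square$

**Proposition 4.1.** $\sigma_0=\sigma$.

*Proof.* We show that
$$\max_u\big(\sigma_0(u,v)-qu\big)=\Phi(v,q)\qquad\text{on }\mathcal O.\tag{4.1}$$
Cut the cylinder into $n\times n$ squares and put $k=\lfloor nv\rfloor$. Fill each square optimally with boundary values $\ell_{(u,k/n)}$. The result is a fractional flow of flux $k$ that pays $quMn$ for passing from row $n$ to row $1$. Theorem 3.1(1) gives "$\le$" in (4.1).

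Conversely, let $(u_S,k/n)$ be the average slope of the optimal paths on a square $S$. These paths pay $qn^2\sum_Su_S+O(n^2)$ for passing from row $n$ to row $1$. By Lemma 4.2 and Jensen's inequality, their weight in $S$ is at most $n^2\sigma_0(u_S,k/n)$, up to an error that is $o(n^2)$ in mean. This gives "$\ge$".

By (4.1), the maximizing $u$ is $-\partial_q\Phi$, and there $\sigma_0=\Phi+qu$. Now use (3.1). $\square$

### 4.2 Proof of Theorem 4.1

Move a maximizer of $\mathcal J$ along the segment toward $\ell_{(1/3,1/3)}$. The difference quotients of $\sigma$ are at least $-1$. They tend to $+\infty$ at slopes with $u=0<v<1$ or $v=0<u<1$. By Fatou's lemma, such slopes occur only on a null subset of $\{\rho>0\}$. The midpoint of two maximizers is again a maximizer, so strict concavity gives the rest of (1).

Next, approximate a maximizer in $W^{1,1}$ by piecewise linear functions with slopes in $\mathbb T^\circ$. To do so, mix it with $\ell_{(1/3,1/3)}$, mollify and interpolate. Fill each linear piece with optimal $K\times K$ squares. Letting $L\to\infty$ and then $K\to\infty$, Proposition 4.1 gives
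$$\liminf\mathbb EF_L/L^2\ge\max\mathcal J.$$

Now let $n\to\infty$ and $L/n\to\infty$. Apply Lemma 4.2 to $h_L$ in each square $S$, with $\delta\to0$ slowly, to obtain a random function $f_S$. Consider the law of the slope of $f_{S(x)}$ at a uniform point of $[0,1]^2$. Along a subsequence, these laws converge to a Young measure $(\mu_x)_{x\in D}$. We may also assume that $\mathbb Eh_L(L\cdot)/L$ converges modulo constants to an admissible $\bar h$, and that the function in (2) has a weak limit $\chi$.

The two bounds of Lemma 4.2 show that $\mu_x$ has barycenter $s_{\bar h}(x)$, and that $\chi(x)\le\int\sigma\,d\mu_x$. Therefore
$$\max\mathcal J\le\lim\frac{\mathbb EF_L}{L^2}=\int\rho\chi-a\phi_{\bar h}(D)\le\int\rho\Big(\int\sigma\,d\mu_x\Big)dx-a\phi_{\bar h}(D)\le\mathcal J(\bar h).$$
All these inequalities must be equalities. This proves the first assertion and (2). By strict concavity, it also gives $\mu_x=\delta_{s(x)}$ almost everywhere on $\Omega^\circ$. Hence
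$$\int_{\Omega^\circ}\mathbb E\,\|s_{f_{S(x)}}-s(x)\|_{L^1}\,dx\to0.$$
For uniformly Lipschitz functions on the unit square, a gradient that is small in $L^1$ forces a small oscillation. This proves (3). $\square$

## 5 Three-dimensional Gaussian fluctuations

In this section we prove the main theorem.

**Theorem 5.1.** Let the $w_x$ be independent exponential variables of mean one. Let $\rho_1,\dots,\rho_r$ be profiles in the sense of Definition 2.1, and let $a_1,\dots,a_r\ge0$. Let $s_i$ be the slope of a maximizer of (2.4) for $(\rho_i,a_i)$. As $L\to\infty$,
$$\left(\frac{F_L(\rho_i,a_i)-\mathbb EF_L(\rho_i,a_i)}L\right)_{i=1}^r\longrightarrow(\xi_1,\dots,\xi_r)$$
in distribution and with convergence of covariances. The limit is a centered Gaussian vector with
$$\mathbb E[\xi_i\xi_j]=\int\rho_i(x)\rho_j(x)\,C\big(s_i(x),s_j(x)\big)\,dx.\tag{5.1}$$

**Remark 5.1.** The integral is well defined by Theorem 4.1(1). By (2.1), the theorem gives the joint limit of the integrated height functions at any points $(a_i,\eta_i,\tau_i)$. No ordering of the levels or times is required.

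### 5.1 Localization

Tile the plane by $M\times n$ blocks, with $M=M_n$. Let $Z_B(s)$ be the cylinder variable built from the weights in a block $B$. For a union of blocks $\mathcal B$, write $|\mathcal B|$ for its number of cells. We first show that all nearly flat and nearly optimal families of paths carry the same fluctuation.

**Proposition 5.1.** For $s\in\mathbb T^\circ$ and $\varepsilon>0$ there is $\delta>0$ such that the following holds for all large $n$. Let $\mathcal B$ be a finite union of blocks, and put $Y=\sum_{B\subset\mathcal B}Z_B(s)$. Let $h$ be a random admissible function, which may also depend on finitely many weights outside $\mathcal B$. Suppose that
$$\sum_{S\subset\mathcal B}n\,\mathbb E\operatorname*{osc}_S(h-\ell_s)\le\delta|\mathcal B|,\qquad\mathbb EW(h;\mathcal B)\ge(\sigma(s)-\delta)|\mathcal B|,\tag{5.2}$$
where $S$ runs over the $n\times n$ squares. Then
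$$\big\|(\phi_h(x)\zeta_x)_{x\subset\mathcal B}-\nabla Y\big\|_*^2\le\varepsilon|\mathcal B|.$$

*Proof.* Let $s=(u,v)$ correspond to $(v,q)$, and put $k=\lfloor nv\rfloor$. Apply Lemma 4.1 in every square, with slope $(u,k/n)$, to obtain $\hat h$. By (5.2) and the Cauchy–Schwarz inequality,
$$\mathbb E\sum_{x\subset\mathcal B}w_x\,|\phi_{\hat h}(x)-\phi_h(x)|=O\big(\sqrt{\delta+1/n}\,\big)|\mathcal B|,\tag{5.3}$$
with a constant depending only on $s$.

In each block, $\hat h$ is a fractional flow of flux $k$ on the cylinder. Keeping $\hat h$ fixed, we therefore have $Y\ge W(\hat h;\mathcal B)-qu|\mathcal B|$ for every choice of the weights. The right side is convex in $\zeta$. So $V=(\phi_{\hat h}(x)\zeta_x)_{x\subset\mathcal B}$ satisfies the assumption of Lemma 2.1, with the random defect
$$Y-W(\hat h;\mathcal B)+qu|\mathcal B|.$$
By Theorem 3.1(1), (3.1), (5.2) and (5.3), this defect has mean at most $(O(\sqrt\delta)+o(1))|\mathcal B|$ as $n\to\infty$. The blocks are independent, so (2.7) gives
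$$\frac{\|V-\nabla Y\|_*^2}{|\mathcal B|}\le\frac{8(\Lambda_n(\theta)-\Lambda_n(-\theta))}{\theta^2}+\frac{O(\sqrt\delta)+o(1)}\theta.$$
By Theorem 3.1(2), the right side can be made arbitrarily small by choosing first $\theta$, then $\delta$, and then $n$. Finally, (5.3) allows us to replace $\hat h$ by $h$ in $V$. $\square$

### 5.2 Proof of Theorem 5.1

Fix one pair $(\rho,a)$ and $\varepsilon>0$. Each $s'\in\mathbb T^\circ$ has a neighborhood on which
$$|s-s'|+|\sigma(s)-\sigma(s')|<\tfrac14\min\big(\varepsilon,\delta(s',\varepsilon)\big),$$
where $\delta$ comes from Proposition 5.1. Countably many of these neighborhoods cover $\mathbb T^\circ$. Hence there are finitely many disjoint sets $A_\iota\subset\Omega^\circ$ of positive measure, covering $\Omega^\circ$ up to measure $\varepsilon$, such that on $A_\iota$ the slope $s(x)$ lies in the neighborhood of a single slope $s_\iota$.

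Approximate the sets $A_\iota$ and $\Omega^1$ in measure by disjoint finite unions of rectangles $D_\iota$ and $D^1$. Take the total error to be at most $\varepsilon$, and small compared with every $\delta(s_\iota,\varepsilon)|A_\iota|$. By Theorem 4.1(2) and (3), for large $n$ and then large $L$, the function $h_L$ satisfies (5.2) with slope $s_\iota$ on the blocks contained in $LD_\iota$.

Let $\rho_B$ be the average of $\rho(x/L)$ over a block $B$, and set
$$Y_L=\sum_\iota\sum_{B\subset LD_\iota}\rho_BZ_B(s_\iota)+\sum_{B\subset LD^1}\rho_B\sum_{x\subset B}w_x.$$
Almost surely, $\nabla F_L=(\rho(x/L)\phi_{h_L}(x)\zeta_x)_x$. Since $\rho$ is continuous almost everywhere, replacing $\rho(x/L)$ by $\rho_B$ changes this vector by $o(L^2)$ in mean square. We split $\operatorname{Var}(F_L-Y_L)=\|\nabla F_L-\nabla Y_L\|_*^2$ by coordinates.

- The blocks in the sets $LD_\iota$ contribute $O(\varepsilon L^2)$, by Proposition 5.1.
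- The blocks in $LD^1$ contribute at most a constant times $\mathbb E\sum w_x(1-\phi_{h_L}(x))$. This is $O(\varepsilon L^2)$ by Theorem 4.1(2).
- The remaining cells contribute at most $2\,\mathbb E\sum\rho(x/L)^2w_x\phi_{h_L}(x)$. This is also $O(\varepsilon L^2)$ by Theorem 4.1(2), because $\rho\,\sigma(s)$ vanishes there outside a set of measure $O(\varepsilon)$.

Thus, for all large $n$,
$$\limsup_{L\to\infty}L^{-2}\operatorname{Var}(F_L-Y_L)=O(\varepsilon),\tag{5.4}$$
with a constant depending only on $\sup\rho$ and $D$.

Carry out this construction for all the pairs $(\rho_i,a_i)$, with the same blocks. The approximating vector is a sum of independent block vectors. These have finitely many laws, up to bounded coefficients. The Lindeberg theorem gives a joint Gaussian limit as $L\to\infty$.

By Theorem 3.1(3), as $n\to\infty$ the covariance of this limit tends to (5.1), with each $s_i$ replaced by its piecewise constant approximation. As $\varepsilon\to0$, that integral tends to (5.1) by bounded convergence in measure. Together with (5.4), this proves the theorem. $\square$

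### 5.3 Moments and the comparison with Wishart matrices

The works [K, Z, KZ] describe their fields through moments of the particle positions. Theorem 5.1 gives these as well.

**Proposition 5.2.** Let $f\in C^2[0,\infty)$, with $f(0)=0$ and $f''$ of polynomial growth. For any profile, the centered statistic $\sum_if(\lambda_i/L)$ converges to a Gaussian variable. The convergence is joint over finitely many functions and profiles. The covariance is obtained by integrating (5.1) in each threshold against the corresponding measure $f'(0)\delta_0(da)+f''(a)\,da$.

*Proof.* Put $\xi_L(a)=(F_L(\rho,a)-\mathbb EF_L(\rho,a))/L$. The centered statistic equals
$$f'(0)\xi_L(0)+\int_0^\infty f''(a)\xi_L(a)\,da.$$
The Efron–Stein inequality gives $\operatorname{Var}\xi_L(a)=O(1)$. A union bound over paths gives $\mathbb P(\lambda_1>aL)\le e^{-caL}$ for large $a$. Hence $\operatorname{Var}\xi_L(a)=O(e^{-2a})$, uniformly in large $L$.

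Replace the integral by the average of $f''(a)e^a\xi_L(a)$ over $m$ independent standard exponential samples of $a$. The mean square error is $O(1/m)$, uniformly in large $L$. Apply Theorem 5.1 conditionally on the samples, and let $m\to\infty$. $\square$

For constant profiles on rectangles, each shape has the law of the corresponding Wishart spectrum. The joint limits are nevertheless different.

**Proposition 5.3.** Take $\rho_1=\mathbf 1_{(0,1]^2}$ with $a_1=a\in(0,4)$, and $\rho_2=\mathbf 1_{(0,\tau]^2}$ with $a_2=0$. For all small $\tau>0$, we have $\mathbb E[\xi_1\xi_2]=\tau^2$. For the same statistics of nested complex Gaussian Wishart matrices, the limiting covariance is
$$\frac{\tau^2}{2\pi}\int_a^4\sqrt{y(4-y)}\,dy<\tau^2.$$

*Proof.* In both models the second statistic is the sum of the $w_x$ over the small square. For matrices, $w_x$ denotes the squared modulus of an entry. We use the identity $\operatorname{Cov}(F,w_x)=\mathbb E[w_x\,\partial F/\partial w_x]$.

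For RSK, the Marchenko–Pastur law shows that the optimal family has $k\ge cL$ paths with probability tending to one, for some $c=c(a)>0$. Disjoint paths from $(1,1),\dots,(1,k)$ visit every cell $(i,j)$ with $i+j\le k+1$. If $2\tau<c$, then on this event $\partial F/\partial w_x=1$ throughout the small square. This gives $\tau^2$.

For matrices, $\operatorname{Cov}(F,w_x)$ does not depend on $x$, by invariance under row and column permutations. By homogeneity, its sum over the large square is $\mathbb E\sum_i\lambda_i\mathbf 1_{\lambda_i>aL}$. The Marchenko–Pastur law gives the stated limit. $\square$

**Example 5.1.** Confine the weights between two diagonal walls, by taking $\rho$ to be the indicator of $\{0\le x_1+x_2\le2,\ |x_1-x_2|\le1\}$. Integrating the flux over descending diagonals gives $\int\rho\,(u+v)\le2\phi_h(D)$. Hence
$$\mathcal J(h)\le\int\rho\,\big(\sigma(u,v)-\tfrac a2(u+v)\big).$$
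For $0\le a\le4$ the integrand is maximal at $u=v=(4-a)/8$. The bound is attained by the function $u\cdot(x_2-x_1)$ truncated at $\pm u$. On the support of $\rho$ we then have $\sigma=1-a^2/16$, and $R=1$ if $a<4$. For $a,a'\in[0,4]$, formula (5.1) becomes
$$\mathbb E[\xi(a)\xi(a')]=2\sum_{j\ge0}\mathcal P_j\Big(1-\frac{a^2}{16}\Big)\,\mathcal P_j\Big(1-\frac{a'^2}{16}\Big).$$
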